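\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{enumerate,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\PP{\mathcal P}
\def\VV{\mathcal V}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\jp}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title{Local pointwise control of the nonlinear Gear--Grimshaw system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear Gear--Grimshaw system on the circle, with positive linear coefficients and invertible dispersion matrix, when the controls are Dirac masses at one fixed point. With a control in each equation, we prove local exact controllability near zero in $H^1\times H^1$, in sufficiently large time, for all coefficients outside one explicit family. On that family a conservation law prevents controllability. The time is arbitrary if no linear frequency has multiplicity greater than two. Under two generic conditions, we also prove that a single scalar control connects, in any time, any two small states whose unforced components have the same mean. No gap or Diophantine condition is needed, although for a residual set of parameters the linearized system with one control fails to reach some analytic states. These results extend a theorem of Capistrano-Filho, Komornik and Pazoto on the linearized system with two controls and almost all parameters.
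\end{abstract}
\maketitle

\section{Introduction}

Two long internal waves in a stratified fluid interact strongly when their speeds are close. Gear and Grimshaw \cite{GG} described this regime by two Korteweg--de Vries (KdV) equations, coupled through both the dispersive and the quadratic terms; see also \cite{BPST}. We ask whether such waves can be steered by a source located at a single point. The quadratic terms turn out to help: they give controllability in many cases where the linear approximation is not controllable.

\subsection{Setting of the problem}
On $\TT=\RR/2\pi\ZZ$ we consider the real system
\begin{equation}\label{gg}
\begin{cases}
u_t+u_{xxx}+av_{xxx}+uu_x+a_1vv_x+a_2(uv)_x=f(t)\delta_{x_0},\\
cv_t+rv_x+v_{xxx}+du_{xxx}+vv_x+\frac da\big(a_2uu_x+a_1(uv)_x\big)=g(t)\delta_{x_0},
\end{cases}
\end{equation}
where $x_0\in\TT$, $a,c,d,r>0$, $a_1,a_2\in\RR$ and $ad\ne1$. Set $\nu=\sqrt{ac/d}$, $h=\sqrt{ad/c}$, $U=(u,\nu v)$ and $F=\frac1{2\pi}(f,\nu g/c)$. Then \eqref{gg} becomes
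\begin{equation}\label{sys}
U_t+DU_{xxx}+RU_x+\partial_xQ(U,U)=2\pi F(t)\delta_{x_0},\qquad
D=\begin{pmatrix}1&h\\h&1/c\end{pmatrix},\quad
R=\begin{pmatrix}0&0\\0&r/c\end{pmatrix}.
\end{equation}
Here $Q$ is the symmetric bilinear map with $Q(U,U)=\nabla_UP$, where
\[
P=\tfrac16\big(u^3+3a_2u^2v+3a_1uv^2+\tfrac adv^3\big).
\]
Thus $Q(X,Y)\cdot Z$ is a nonzero symmetric trilinear form. The \emph{frequencies} of the linearized system are the numbers $\omega_\pm(k)$, $k\in\ZZ$, where
\begin{equation}\label{om}
2c\,\omega_\pm(\xi)=(c+1)\xi^3-r\xi\pm\xi\sqrt{\Delta(\xi)},\qquad
\Delta(\xi)=4acd\xi^4+\big((c-1)\xi^2+r\big)^2.
\end{equation}
The \emph{multiplicity} of a frequency is the number of pairs $(k,\pm)$ that produce it. We write $H^s=H^s(\TT)\times H^s(\TT)$.

\medskip
\noindent\textbf{Local pointwise control problem.} Fix $T>0$. Given $\rho>0$, can any two sufficiently small states in $H^1$ be joined by a solution of \eqref{gg} in $C([0,T];H^1)$ with controls in $H^{1/3}(0,T)$, both of norm at most $\rho$?
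\medskip

If so, we call \eqref{gg} \emph{locally exactly controllable in time $T$}.

\subsection{State of the art}
The closest work is that of Capistrano-Filho, Komornik and Pazoto \cite{CKP}. Their Theorem 1.1 states that, for almost every $(a,c,d,r)$, the \emph{linearized} system with \emph{two} controls is exactly controllable in $H^0$ in any time. Their sufficient condition is that each of $\omega_+$ and $\omega_-$ be injective on $\ZZ$. They also consider one control, and they announce, with the proof omitted, a local nonlinear result in $H^2$ \cite[Remarks 1.5(iii)]{CKP}. We know of no earlier proof of pointwise controllability for \eqref{gg}.

Nonlinear results are available for other types of control. For boundary control of the Gear--Grimshaw system, see \cite{MOP,GPR}. On the circle, the KdV equation has been controlled by forces acting on open sets \cite{RZ,LRZ} or on sets of positive measure \cite{NWX}, and a class of coupled systems by two distributed forces \cite{CG}. Those forces are chosen to preserve the mean, which a nonzero force $f(t)\delta_{x_0}$ cannot do. This matters, because the periodic KdV flow is not uniformly continuous when the mean varies. For coupled systems, moreover, the usual bilinear estimates below $H^1$ depend on Diophantine properties of the dispersion \cite{Oh,YZ}. Point observability of linear dispersive equations is studied further in \cite{Li}, and for moving points in \cite{JK,HJWW}.

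\subsection{Main results}
Our first theorem decides the problem with two controls, in large time, for every choice of the coefficients with $ad\neq1$.

\begin{theorem}\label{t1}
Let $a,c,d,r>0$ with $ad\ne1$, and let $a_1,a_2\in\RR$. Consider the condition
\begin{equation}\label{exc}
a_1=a^2,\quad a_2=a,\quad a^2d=1,\quad r=(1-ad)k_0^2\ \text{ for some integer }k_0\ge1.
\end{equation}
\begin{enumerate}[\upshape (i)]
\item If \eqref{exc} fails, there is $T_0\ge0$ such that \eqref{gg} is locally exactly controllable in every time $T>T_0$.
\item If no frequency has multiplicity greater than two, we may take $T_0=0$.
\item If \eqref{exc} holds, then \eqref{gg} is not locally exactly controllable in any time.
\end{enumerate}
\end{theorem}

Generically, one of the controls can be removed. Let $\lambda_+>\lambda_-$ be the eigenvalues of $D$, with unit eigenvectors $Z^\pm$. Put $b=(1,0)$ if only $f$ is used and $b=(0,1)$ if only $g$ is used, and set $\alpha_\pm=b\cdot Q(Z^\pm,Z^\pm)$.

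\begin{theorem}\label{t2}
Let $ad\ne1$, and assume that
\begin{gather}
\text{the numbers $\omega_\pm(k)$, $k\in\ZZ\setminus\{0\}$, are nonzero and pairwise distinct,}\label{S}\\
\lambda_-\alpha_+^3\ne\lambda_+\alpha_-^3.\label{N}
\end{gather}
Then \eqref{gg} is locally exactly controllable in every time $T>0$ with the single control $f$ (respectively $g$), between states with the same value of $\int_\TT v\,dx$ (respectively $\int_\TT u\,dx$).

For every $(a,c,d)$, condition \eqref{S} excludes at most countably many $r$. For every $(a_1,a_2)$, condition \eqref{N} holds for $(a,c,d)$ in an open set of full measure.
\end{theorem}

The restriction on the states is necessary, since the mean of the unforced component is conserved. The next result shows that neither theorem follows from linearization at zero.

\begin{theorem}\label{t3}
Let $ad\ne1$, and consider \eqref{gg} without its quadratic terms.
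\begin{enumerate}[\upshape (i)]
\item Let $T>0$. With two controls in $L^2(0,T)$, the system is exactly controllable in $H^0$ if and only if no frequency has multiplicity greater than two.
\item Fix $a_1,a_2$ and $b$. There is a dense $G_\delta$ set of quadruples $(a,c,d,r)$ satisfying \eqref{S} and \eqref{N} for which some real analytic state of mean zero cannot be reached from rest, in any time, with one integrable control.
\end{enumerate}
\end{theorem}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item When $ad\ne1$, the hypothesis of \cite{CKP} implies that of Theorem \ref{t1}(ii). Theorem \ref{t1}(i) also covers parameters for which the linearized system is not controllable, such as $r=(1-ad)k_0^2$ outside \eqref{exc}.
\item By Theorem \ref{t3}(ii), the linear statement with one control in \cite[Theorem 6.4]{CKP} needs an additional hypothesis separating the two families of frequencies. We do not use that statement.
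\item Theorem \ref{t2} uses Coron's return method \cite{Cor}. A reference control of size $\eps$ makes the mean vary in time. This transports the two families of waves differently, and in effect enlarges the distance between two frequencies at wave number $k$ by $\eps|k|$. The cost of control becomes $o(1/\eps)$, which suffices to correct errors of order $\eps^2$.
\item Theorem \ref{t1}(i) uses the power series method of Coron and Cr\'epeau \cite{CC}, with the rotation of the missed directions exploited by Cerpa and Cr\'epeau \cite{CeC}. For a Fourier analysis of such quadratic terms, see \cite{CKN}. We also use normal forms \cite{Sh,BIT} and, as in \cite{BKL,CKP}, divided differences.
\item We do not treat $ad=1$, nonlinear solutions below $H^1$, or one control when \eqref{S} or \eqref{N} fails. We do not determine the least $T_0$ in Theorem \ref{t1}(i).
\end{enumerate}
\end{remarks}

Section \ref{s2} contains Ingham type estimates with variable phases, and Section \ref{s3} constructs the solutions. In Section \ref{s4} we give a controllability criterion and prove Theorems \ref{t1}(ii) and \ref{t3}(i). Section \ref{s5} completes the proof of Theorem \ref{t1}. Section \ref{s6} deals with one control.

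\section{Spectral analysis and Ingham type estimates}\label{s2}

By translation we take $x_0=0$. We write $\jp k=1+|k|$ and $\hat y(\tau)=\int e^{-i\tau t}y(t)\,dt$. The dot product and $Q$ are extended bilinearly to $\CC^2$. Implicit constants may depend on $T$ and on the coefficients.

Since $\operatorname{tr}D>0$ and $\det D=(1-ad)/c$, we have $\lambda_+>|\lambda_-|>0$. Let $\vartheta$ be the real cube root of $\lambda_+/\lambda_-$, so that $|\vartheta|>1$. For real $\xi$, the matrix $\xi^2D-R$ has simple eigenvalues $\mu_+(\xi)>\mu_-(\xi)$, with real unit eigenvectors $Z_\pm(\xi)$. These functions are even and analytic, and $\omega_\pm(\xi)=\xi\mu_\pm(\xi)$ are the eigenvalues of
\[
L(\xi)=\xi^3D-\xi R.
\]
Near infinity, $\xi^{-2}\mu_\pm$ and $Z_\pm$ are analytic in $\xi^{-2}$. Choosing the signs of $Z^\pm$ suitably, we get
\begin{equation}\label{asy}
\begin{aligned}
\omega_\pm(\xi)&=\lambda_\pm\xi^3+O(|\xi|),&\qquad \omega_\pm'(\xi)&=3\lambda_\pm\xi^2+O(1),\\
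Z_\pm(\xi)&=Z^\pm+O(\jp\xi^{-2}),& Z_\pm'(\xi)&=O(\jp\xi^{-3}).
\end{aligned}
\end{equation}
The vectors $Z_\pm(0)$ lie on the coordinate axes. Since $h>0$, both coordinates of $Z^\pm$ and of $Z_\pm(\xi)$, $\xi\ne0$, are nonzero, and those of $Z_+(\xi)$ can be taken positive. The characteristic equation of $L(n)$ is
\begin{equation}\label{char}
(1-ad)n^6-rn^4-(c+1)\omega n^3+r\omega n+c\omega^2=0.
\end{equation}
An eigenvector of $L(n)$ for an eigenvalue $\omega\ne0$ is
\begin{equation}\label{vec}
(hn^3,\ \omega-n^3).
\end{equation}
For fixed $\omega\neq0$ and distinct $n$, these vectors are pairwise independent.

We use indices $p=(k,\sigma)\in\ZZ\times\{+,-\}$, and likewise $p'=(k',\sigma')$ and $p_i=(k_i,\sigma_i)$. Put $\omega_p=\omega_\sigma(k)$ and $Z_p=Z_\sigma(k)$. We identify $U=\sum_pU_pZ_pe^{ikx}$ with the sequence $(U_p)$, and set $\norm U_s^2=\sum\jp k^{2s}|U_p|^2$. The free linear group $S(t)$ multiplies $U_p$ by $e^{i\omega_pt}$.

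Fix a small $\gamma>0$. Call $p,p'$ \emph{close} if $|\omega_p-\omega_{p'}|\le\gamma(k^2+k'^2)$. The classes of the equivalence relation generated by closeness are called \emph{clusters}.

\begin{lemma}\label{clu}
All clusters are finite. With finitely many exceptions, they are singletons or pairs $\{(k,+),(k',-)\}$, and $k'/k\to\vartheta$ along the pairs. Infinitely many indices $(j,-)$ with $j>0$ form singletons.
\end{lemma}

\begin{proof}
By \eqref{asy}, each index is close to finitely many others. For $k\ne k'$ we have $|k^3-k'^3|\ge(k^2+k'^2)/2$. Hence, with finitely many exceptions,
\[
|\omega_\sigma(k)-\omega_\sigma(k')|\ge|\lambda_-|(k^2+k'^2)/3.
\]
If $(k,+)$ and $(k',-)$ are close, then $\lambda_+k^3-\lambda_-k'^3=O(k^2+k'^2)$, so $k'/k\to\vartheta$. For small $\gamma$, the displayed bound now shows that a large index is close to no other index of its own family, and to at most one of the other family. Finally, at most $N/|\vartheta|+o(N)$ of the indices $(j,-)$, $1\le j\le N$, belong to pairs.
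\end{proof}

The following interpolation device is classical.

\begin{lemma}\label{int}
Let $I$ be an open interval and $E\subset\RR$ a finite set. There is $\theta\in C_c^\infty(I)$ such that $\hat\theta$ takes prescribed values on $E$ and vanishes at all frequencies outside $E$.
\end{lemma}

\begin{proof}
Take $N$ large, with $E\subset[-N,N]$. Convolve the uniform probability densities on all the intervals $[-\pi/\omega_p,\pi/\omega_p]$ with $\omega_p>N$. The result is smooth, and its support has length at most $\sum_{\omega_p>N}2\pi/\omega_p<|I|$. Its Fourier transform vanishes at the frequencies outside $[-N,N]$, and nowhere in $[-N,N]$. Translate it into $I$ and apply a polynomial in $\partial_t$ given by Lagrange interpolation.
\end{proof}

Let $\PP_0$ be a finite union of clusters, invariant under $k\mapsto-k$, that contains $(0,\pm)$ and the exceptional clusters. Its elements are called \emph{low}, and the other indices \emph{high}. Given $m\in H^1(0,T;\RR^2)$, set
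\begin{equation}\label{phase}
\phi_p(t)=\omega_pt-k\int_0^tw_p\cdot m,\qquad
w_p=\begin{cases}0&p\text{ low},\\2Q(Z_p,Z_p)&p\text{ high},\end{cases}\qquad
J_p(y)=\int_0^Te^{-i\phi_p}y\,dt.
\end{equation}

\begin{lemma}\label{ing}
There is $\eps_0>0$ such that the following estimates hold for $s\in\{0,1\}$, uniformly in $\PP_0$ and in $\norm m_{H^1}\le\eps_0$.
\begin{enumerate}[\upshape (i)]
\item If $p,p'$ lie in different clusters, then $|J_p(Ae^{i\phi_{p'}})|\lesssim\norm A_{C^1}(\jp k^2+\jp{k'}^2)^{-1}$.
\item $\norm{\sum_pz_pA_pe^{i\phi_p}}_{H^{s/3}(0,T)}\lesssim\norm z_s\sup_p\norm{A_p}_{C^1}$.
\item $\norm{(J_p(y))_p}_s\lesssim\norm y_{H^{s/3}(0,T)}$.
\item If $p$ is high, $y\in C^1_c(0,T)$ and $\hat y(\omega_p)=0$, then $|J_p(y)|\lesssim k^{-2}\norm m_{L^\infty}\norm y_{C^1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\eps_0$, the function $\Psi=\phi_p-\phi_{p'}$ in (i) satisfies $|\Psi'|\ge\gamma(k^2+k'^2)/2>0$ and $\norm{\Psi''}_{L^1}\lesssim|k|+|k'|$. One integration by parts gives (i). Note that
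\begin{equation}\label{HS}
\sum_{k,k'}\frac{\jp k^{2s}\jp{k'}^{-2s}}{(\jp k^2+\jp{k'}^2)^2}\le\sum_{k,k'}\jp k^{-2}\jp{k'}^{-2}<\infty.
\end{equation}
Since the clusters have bounded size, the Gram matrix of $(A_pe^{i\phi_p})$ is bounded on $\ell^2$. This proves (ii) for $s=0$, and (iii) for $s=0$ follows by duality.

Since $(A_pe^{i\phi_p})'=i\omega_pA_pe^{i\phi_p}+O(\jp k\norm{A_p}_{C^1})$, the map in (ii) is bounded from $H^3$ to $H^1(0,T)$. For $y\in H^1_0(0,T)$ we have
\[
\omega_pJ_p(y)=-iJ_p(y')+kw_p\cdot J_p(my).
\]
This first gives $|J_p(y)|\lesssim\jp k^{-2}\norm y_{H^1}$. Applying that bound to $my$ in the same identity, we get $\norm{(J_p(y))}_3\lesssim\norm y_{H^1}$. The case $s=1$ follows by interpolation, since $[L^2,H^1]_{1/3}=[L^2,H_0^1]_{1/3}=H^{1/3}$ \cite[Chapter 1]{LM}.

For (iv), write $J_p(y)=\int e^{-i\omega_pt}\big(e^{i(\omega_pt-\phi_p)}-1\big)y\,dt$, integrate by parts, and use $|\omega_p|\gtrsim|k|^3$.
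\end{proof}

For $F=F(t)$ with values in $\CC^2$, define
\[
(\Lambda_m(t)F)_p=e^{i\phi_p(t)}Z_p\cdot J_p(1_{(0,t)}F),\qquad\Lambda_m=\Lambda_m(T).
\]
Multiplication by $1_{(0,t)}$ is uniformly bounded on $L^2$ and $H^{1/3}$, and strongly continuous in $t$. Hence $\Lambda_m(\cdot)$ is bounded from $H^{s/3}(0,T)$ to $C([0,T];H^s)$ for $s=0,1$. It commutes with complex conjugation. The function $\Lambda_0(t)F$ is the solution of the linearized system starting from rest.

\section{Well posedness}\label{s3}

The mean of a solution of \eqref{sys} with $U(0)=U^0$ is known in advance:
\begin{equation}\label{mean}
m(t)=\frac1{2\pi}\int_\TT U^0dx+\int_0^tF.
\end{equation}
We show that, once this function is put into the phases, the rest of the nonlinearity is a perturbation.

\begin{proposition}\label{wp}
Fix $T$ and $\PP_0$. If $\delta=\norm{U^0}_1+\norm F_{H^{1/3}}$ is small enough, then \eqref{sys} has a unique distributional solution $U\in L^\infty(0,T;H^1)$ with $U(0)=U^0$. It belongs to $C([0,T];H^1)$, and with $m$ given by \eqref{mean},
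\begin{equation}\label{quad}
\norm{U(t)}_1\le C\delta,\qquad\norm{U(t)-\Lambda_m(t)F}_1\le\norm{U^0}_1+C\delta^2.
\end{equation}
On this set of controls, the map $F\mapsto U$ is continuous from $L^2(0,T)$ to $C([0,T];H^0)$.
\end{proposition}

Put $F_p=Z_p\cdot F$ and $N=-\partial_xQ(U,U)$. The equation reads
\begin{equation}\label{ode}
U_p'=i\omega_pU_p+N_p+F_p,\qquad N_p=-ik\sum_{k_1+k_2=k}\Gamma U_{p_1}U_{p_2},\qquad\Gamma=Q(Z_{p_1},Z_{p_2})\cdot Z_p.
\end{equation}
Call $(p,p_1,p_2)$ \emph{admissible} if $k_1+k_2=k\ne0$, $p_1\ne p$ and $p_2\ne p$. The other terms of $N_p$ add up to
\begin{equation}\label{diag}
-2ik\big(Q(Z_p,Z_p)\cdot m\big)U_p.
\end{equation}
For admissible triples set
\[
\Omega=\omega_{p_1}+\omega_{p_2}-\omega_p,\qquad\beta=\frac{-k\Gamma}{\Omega+i|k|}.
\]
Let $B(X,Y)_p=\sum\beta X_{p_1}Y_{p_2}$, summed over the admissible triples. This bilinear map is symmetric.

\begin{lemma}\label{mul}
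There is a finite set $\Theta\subset\RR$ containing $0$ such that
\[
|\beta|\lesssim\frac{\jp{k_1}}{\jp{k_1}+\jp{k_2}}\sum_{\theta\in\Theta}\jp{k_1-\theta k}^{-2}.
\]
\end{lemma}

\begin{proof}
We may ignore finitely many triples. Fix a small $\eta>0$.

Suppose that $|k_1|\le\eta|k|$. If $\sigma_2\ne\sigma$, then $|\Omega|\gtrsim|k|^3$. If $\sigma_2=\sigma$, then $k_1\ne0$, and \eqref{asy} gives $|\omega_{p_2}-\omega_p|\ge|\lambda_-|k^2|k_1|$ and $|\omega_{p_1}|\lesssim\eta^2k^2|k_1|$. In both cases $|\beta|\lesssim\jp k^{-1}\jp{k_1}^{-1}$, which is the required bound with $\theta=0$.

In the remaining cases the fraction in the statement is bounded below. If $|k|\le\eta|k_1|$, the same argument gives $|\Omega|\gtrsim k_1^2|k|$, so $|\beta|\lesssim\jp{k_1}^{-2}$. If $\eta<|k_1/k|<1/\eta$, then
\[
\Omega=k^3\Phi(k_1/k)+O(|k|),\qquad\Phi(x)=\lambda_{\sigma_1}x^3+\lambda_{\sigma_2}(1-x)^3-\lambda_\sigma.
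\]
If $\Phi''(x)=0$, then $x\neq0$ and $\Phi'(x)=3\lambda_{\sigma_1}x\ne0$. So the roots of $\Phi$ are at most double. Let $\Theta$ consist of $0$ and the real roots of these finitely many polynomials. Then $|\Phi(x)|\gtrsim\dist(x,\Theta)^2$ for $|x|\le1/\eta$, and therefore $|\Omega|+|k|\gtrsim|k|\big(1+\dist(k_1,k\Theta)^2\big)$.
\end{proof}

By the lemma and by symmetry, $|\beta|(\jp{k_1}+\jp{k_2})^2/(\jp{k_1}\jp{k_2})$ is square summable in $(p_1,p_2)$, uniformly in $p$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{bil}
\norm{B(X,Y)}_s\lesssim\norm X_{s_1}\norm Y_{s_2}\quad\text{for }(s,s_1,s_2)=(2,1,1),\ (1,1,0),\ (0,1,-1),\ (0,0,0).
\end{equation}
The lemma also lets us split $\beta=\beta^0+\beta^1$, and accordingly $B=B^0+B^1$, with
\[
|\beta^0|\lesssim\frac1{\jp k\jp{k_1}},\qquad|\beta^1|\lesssim\min\Big(1,\frac{\jp{k_1}}{\jp k}\Big)\sum_{\theta\in\Theta\setminus\{0\}}\jp{k_1-\theta k}^{-2}.
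\]
By the Cauchy--Schwarz inequality and Schur's test, respectively,
\begin{equation}\label{schur}
\norm{B^0(X,Y)}_0\lesssim\norm X_0\norm Y_{\ell^\infty},\qquad\norm{B^1(X,Y)}_s\lesssim\norm X_s\norm Y_{\ell^\infty}\quad(s=0,1).
\end{equation}

\begin{proof}[Proof of Proposition \ref{wp}]
\emph{Normal form.} Let $U\in L^\infty(0,T;H^1)$ be a solution, and write $\mathbf F=(F_p)$. For fixed $p$, the coefficients $\beta$ are summable and $\beta(\omega_{p_1}+\omega_{p_2})$ is bounded. So $B(U,U)_p$ may be differentiated term by term. Since $i\Omega\beta=-ik\Gamma+|k|\beta$, the function $W=U-B(U,U)$ satisfies
\begin{equation}\label{nf}
\begin{aligned}
W_p'&=i\phi_p'W_p+F_p+E_p-2B(U,\mathbf F)_p,\\
E_p&=-(ikw_p\cdot m+|k|)B(U,U)_p-2B(U,N)_p,
\end{aligned}
\end{equation}
where, for the finitely many low $p$, the term \eqref{diag} must be added to $E_p$.

\emph{A priori estimate.} Let $K=\sup_{[0,t]}\norm U_1$. As $\norm N_0\lesssim K^2$, the bounds \eqref{bil} and \eqref{schur} give
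\[
\norm{B(U,U)}_2\lesssim K^2,\qquad\norm E_1\lesssim K^2+K^3,\qquad\norm{B^1(U,\mathbf F)}_1\lesssim K|F|.
\]
For $B^0$ we use the oscillation in time:
\[
\jp k\Big|\int_0^te^{-i\phi_p}B^0(U,\mathbf F)_p\Big|\lesssim\sum_{p_1}\jp{k_1}^{-1}\big|J_p(1_{(0,t)}U_{p_1}F)\big|.
\]
By Minkowski's inequality, Lemma \ref{ing}(iii) with $s=0$, and $|U_{p_1}|\le K/\jp{k_1}$, the $\ell^2$ norm in $p$ of the right side is $O(K\norm F_{L^2})$. Integrating \eqref{nf}, we obtain
\begin{equation}\label{apr}
\norm{U(t)-\Lambda_m(t)F}_1\le\norm{U^0}_1+C(K^2+K^3+K\delta).
\end{equation}
The same bounds on subintervals show that $W\in C([0,T];H^1)$. The function $B(U,U)$ is bounded in $H^2$ and has continuous coefficients. Hence $U\in C([0,T];H^1)$. For small $\delta$, \eqref{apr} and a continuity argument give \eqref{quad}.

\emph{Existence.} The preceding computation applies unchanged to the Galerkin truncations $|k|\le n$ of \eqref{ode}, whose mean is also \eqref{mean}. They therefore exist on $[0,T]$ and are bounded in $H^1$. Each coefficient is equicontinuous by \eqref{ode}. So a subsequence converges in $C([0,T];H^0)$, and the limit is a solution.

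\emph{Uniqueness.} Two solutions $U,\tilde U$ have the same phases. Let $V=U-\tilde U$. We have $\norm{N-\tilde N}_{-1}\lesssim\norm V_0$, so \eqref{ode} and \eqref{bil} give
\[
\norm{B(U+\tilde U,V)(t)}_0\lesssim\norm{V(t)}_{-1}\lesssim\int_0^t\norm V_0.
\]
Writing $B(U,N)-B(\tilde U,\tilde N)=B(V,N)+B(\tilde U,N-\tilde N)$, we also get $\norm{E-\tilde E}_0\lesssim\norm V_0$ from \eqref{bil}. Thus \eqref{nf} and \eqref{schur} yield $\norm{V(t)}_0\lesssim\int_0^t(1+|F|)\norm V_0$, and $V=0$ by Gronwall's lemma.

The last assertion follows from uniqueness and the compactness used for existence.
\end{proof}

\section{Pointwise controllability}\label{s4}

Let $\VV$ be the space of control values. We treat two cases together: $\VV=\RR^2$, and $\VV=\RR b$ under assumption \eqref{S}. Let $M$ be the space of real functions in the span of those eigenfunctions $\varphi$ of the linearized system for which $\varphi(0)\perp\VV$. Let $\Pi$ be the orthogonal projection of $H^0$ onto $M$.

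If $\VV=\RR b$, then $M$ consists of the constants orthogonal to $b$. If $\VV=\RR^2$, then by \eqref{vec} a nonzero frequency contributes to $M$ exactly when its multiplicity exceeds two. The same holds for the frequency zero, whose eigenspace contains the constants. In both cases $M$ is finite dimensional, invariant under $S(t)$, and involves only low indices. Since $\phi_p=\omega_pt$ for low $p$, we have $\Pi\Lambda_mF=0$ for $\VV$-valued $F$.

\subsection{The moment problem}
Here $(\cdot,\cdot)$ is the Hermitian product of $L^2(0,T;\CC^2)$.

\begin{lemma}\label{mom}
Let $K\ge1$ and $s\in\{0,1\}$. If $\PP_0$ is large enough, there are $C,\eta_1>0$ with the following property. Let $\norm m_{H^1}\le\eps_0$, and let $e_p$, for high $p$, be functions with values in $\VV+i\VV$ such that:
\begin{enumerate}[\upshape (a)]
\item $\norm{e^{-i\phi_p}e_p}_{C^1}\le K$, and the Gram matrix of the $e_p$ on each high cluster is at least $K^{-1}I$;
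\item $|(F,e_p)|\le\eta_1k^{-2}\norm F_{C^1}$ whenever $F\in C_c^\infty(0,T)$ and $\hat F$ vanishes at all high frequencies.
\end{enumerate}
Then for each complex $Y\in H^s$ orthogonal to $M$ there is a $(\VV+i\VV)$-valued $F$ with $\norm F_{H^{s/3}}\le C\norm Y_s$ and
\[
Z_p\cdot\hat F(\omega_p)=Y_p\quad(p\text{ low}),\qquad(F,e_p)=Y_p\quad(p\text{ high}).
\]
\end{lemma}

\begin{proof}
Let $\mathcal A_0F$ and $\mathcal A_1F$ be the low and the high moments of $F$. Split the Gram matrix $\mathcal G$ of $(e_p)$ into its cluster blocks and a remainder. The block part has an inverse of norm $O(K)$ for $\norm\cdot_s$, because $|k|\asymp|k'|$ in a pair. By Lemma \ref{ing}(i) and \eqref{HS}, the norm of the remainder tends to zero as $\PP_0$ grows. So $\mathcal G$ has a uniformly bounded inverse for large $\PP_0$. By Lemma \ref{ing}(ii), $\mathcal B_1z=\sum(\mathcal G^{-1}z)_pe_p$ is a uniformly bounded right inverse of $\mathcal A_1$, with values in $H^{s/3}$.

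For each frequency $\omega$, the vectors $(Z_p\cdot X)_{\omega_p=\omega}$, $X\in\VV+i\VV$, form exactly the part of the eigenspace orthogonal to $M$. By Lemma \ref{int}, the range of $\mathcal A_0$ is therefore the low part of $M^\perp$. The same lemma gives a linear right inverse $\mathcal B_0$, independent of $m$, whose values lie in $C_c^\infty(0,T)$ and have Fourier transforms vanishing at all high frequencies. By (b), $\norm{\mathcal A_1\mathcal B_0}\lesssim\eta_1$. For small $\eta_1$ the operator
\[
\begin{pmatrix}I&\mathcal A_0\mathcal B_1\\\mathcal A_1\mathcal B_0&I\end{pmatrix}
\]
thus has a uniformly bounded inverse, and the lemma follows.
\end{proof}

\begin{corollary}\label{two}
Let $\VV=\RR^2$ and $s\in\{0,1\}$. If $\PP_0$ is large and $\norm m_{H^1}$ is small, then every real $Y\in H^s\cap M^\perp$ equals $\Lambda_mF$ for some real $F$ with $\norm F_{H^{s/3}}\le C\norm Y_s$, where $C$ is independent of $m$.
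\end{corollary}

\begin{proof}
Take $e_p=e^{i\phi_p}Z_p$. Condition (a) holds because $Z_p\cdot Z_{p'}\to Z^+\cdot Z^-=0$ along the pairs, and (b) follows from Lemma \ref{ing}(iv). Apply the lemma to $(e^{-i\phi_p(T)}Y_p)$ and take the real part of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(i)]
By Corollary \ref{two} with $m=0$ and $s=0$, the range of $\Lambda_0$ is $M^\perp$. We have seen that $M=\{0\}$ exactly when no multiplicity exceeds two.
\end{proof}

\subsection{The nonlinear system}
A \emph{loop} is a control $F\in C_c^\infty(\RR;\VV)$ such that $Z_p\cdot\hat F(\omega_p)=0$ for all $p$. The corresponding linear solution $V_F\in C(\RR;H^1)$, starting from rest, vanishes outside the convex hull of the support of $F$. For $\varphi\in M$ put
\[
\mathfrak b_\varphi(V,W)=\frac1{2\pi}\int_\RR\int_\TT Q(V,W)\cdot\partial_xS(t)\varphi\,dx\,dt,
\]
and define $\mathfrak q(F)\in M$ by $(\mathfrak q(F),\varphi)_{H^0}=\mathfrak b_\varphi(V_F,V_F)$. Let $\mathcal X$ be the closed unit ball of $M$ if $\VV=\RR^2$. If $\VV=\RR b$, let $\mathcal X=\{0\}$; in this case $\mathfrak q=0$.

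\begin{proposition}\label{fix}
Assume the following.
\begin{enumerate}[\upshape (H1)]
\item There is a continuous map $\zeta\mapsto F_\zeta$ from $\mathcal X$ into a finite dimensional space of loops supported in $(0,T)$, such that $S(T)\mathfrak q(F_\zeta)=\zeta$.
\item There are $\PP_0$, $\eta_0>0$ and a function $K(\eps)=o(1/\eps)$, as $\eps\to0$, with this property. If $\eps$ is small and $\norm{m-\eps\int_0^tF_\zeta}_{H^1}\le\eta_0\eps$ for some $\zeta$, then every real $Y\in H^1\cap M^\perp$ equals $\Lambda_mG$ for a $\VV$-valued $G$ with $\norm G_{H^{1/3}}\le K(\eps)\norm Y_1$.
\end{enumerate}
Let $\eps$ be small and $\norm{U^0}_1,\norm{U^1}_1\le\eps^3$. If $\VV=\RR b$, assume also that $\Pi U^0=\Pi U^1$. Then a $\VV$-valued control of norm $O(\eps)$ in $H^{1/3}(0,T)$ steers \eqref{sys} from $U^0$ to $U^1$.
\end{proposition}

\begin{proof}
Let $\eta\in(0,1]$, and let $\mathcal K$ be the set of $\VV$-valued $G$ with $\norm G_{H^{1/3}}\le\eta\eps$. It is convex and compact in $L^2(0,T)$. For $(\zeta,G)\in\mathcal X\times\mathcal K$, let $U$ be the solution with initial value $U^0$ and control $\eps F_\zeta+G$, and let $m$ be its mean. We associate with $(\zeta,G)$ the convex set of all $(\zeta^*,G^*)\in\mathcal X\times\mathcal K$ such that
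\begin{equation}\label{rel}
\zeta^*=\zeta+\eps^{-2}\Pi(U^1-U(T)),\qquad\Lambda_mG^*=(I-\Pi)\big(U^1-U(T)+\Lambda_mG\big).
\end{equation}
We claim that this set is nonempty if first $\eta$, and then $\eps$, are chosen small. The constants below do not depend on $\eta$ or $\eps$.

If $\VV=\RR b$, then $\Pi U$ is conserved and $\zeta^*=0$. If $\VV=\RR^2$, Duhamel's formula gives $\norm{U(t)-\eps V_{F_\zeta}(t)}_0\lesssim(\eta+\eps)\eps$. For $\varphi\in M$, the function $S(t)\varphi$ vanishes at $x=0$, so
\[
(S(-T)U(T)-U^0,\varphi)_{H^0}=\mathfrak b_\varphi(1_{(0,T)}U,1_{(0,T)}U).
\]
Hence $\Pi U(T)=\eps^2\zeta+O((\eta+\eps)\eps^2)$, and $\zeta^*\in\mathcal X$.

Next, \eqref{mean} gives $\norm{m-\eps\int_0^tF_\zeta}_{H^1}\lesssim\eta\eps+\eps^3$, so (H2) applies. The low coefficients of $\Lambda_mF_\zeta$ vanish, and Lemma \ref{ing}(iv), applied to $Z_p\cdot F_\zeta$, gives $\norm{\Lambda_mF_\zeta}_1\lesssim\eps$. By \eqref{quad}, it follows that $\norm{U(T)-\Lambda_mG}_1\lesssim\eps^2$. So the second equation in \eqref{rel} has a solution with $\norm{G^*}_{H^{1/3}}\lesssim K(\eps)\eps^2=o(\eps)$. This proves the claim.

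The correspondence has closed graph. Indeed, $m\in C([0,T])$ and $U(T)\in H^0$ depend continuously on $(\zeta,G)$, so we can pass to the limit in each coefficient of \eqref{rel}. By the Kakutani--Glicksberg theorem \cite{Gl}, a correspondence with closed graph and nonempty convex values on a compact convex subset of a Banach space has a fixed point. At a fixed point, \eqref{rel} and $\Pi\Lambda_mG=0$ give $U(T)=U^1$.
\end{proof}

By \eqref{quad} the trajectory is also $O(\eps)$, so (H1) and (H2) imply local exact controllability.

\begin{proof}[Proof of Theorem \ref{t1}(ii)]
Here $M=\{0\}$. Take $F_0=0$ in (H1). Corollary \ref{two} gives (H2) with $K$ constant.
\end{proof}

\section{The resonant parameters}\label{s5}

In this section $\VV=\RR^2$. To obtain (H1), we show that the vectors $\mathfrak q(F)$ lie in no half-space.

\begin{proposition}\label{cone}
Suppose that \eqref{exc} fails. If $\varphi\in M$ and $\mathfrak b_\varphi(V_F,V_F)\ge0$ for every loop $F$, then $\varphi=0$.
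\end{proposition}

This follows from the next three lemmas, in which $\varphi$ is as in the proposition. We write $\mathfrak b=\mathfrak b_\varphi$ and expand, with finite sums,
\begin{equation}\label{exp}
S(t)\varphi=\sum_{\omega,n}\varphi_{\omega,n}e^{i(\omega t+nx)},\qquad L(n)\varphi_{\omega,n}=\omega\varphi_{\omega,n},\qquad\sum_n\varphi_{\omega,n}=0.
\end{equation}
For $n\ne0$, introduce the symmetric matrices and the vectors
\[
G^\sigma_{\omega,n}(\xi)=n\big(\omega_\sigma(\xi)-\omega-L(\xi-n)\big)^{-1},\qquad
Y_\omega^\sigma(\xi)=\sum_{n\ne0}G^\sigma_{\omega,n}(\xi)\,Q(Z_\sigma(\xi),\varphi_{\omega,n}).
\]

\begin{lemma}\label{id}
For all but finitely many real $\xi$,
\begin{equation}\label{Y}
Y_\omega^+(\xi)=Y_\omega^-(\xi)=0\quad(\omega\ne0),\qquad Z_+(\xi)\cdot Y_0^-(\xi)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $(j,-)$ be a singleton cluster with $j$ large, and put $\tau=\omega_-(j)$. Then $\tau$ is simple, and $\tau-\omega$ is not a frequency for any $\omega\ne0$ in \eqref{exp}. For $z\in\CC$, consider the free wave $W=\re(ze^{i(\tau t+jx)})Z_-(j)$. We first prove that
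\begin{equation}\label{cross}
\mathfrak b(W,V_F)=0\quad\text{for every loop }F.
\end{equation}
Choose $\theta\in C_c^\infty(-1,0)$ with $\hat\theta(\tau)=1$ and $\hat\theta=0$ at the other frequencies. For $l>0$, the control
\[
\re\big(z\theta(t)-ze^{i\tau(l+1)}\theta(t-l-1)\big)Z_-(j)
\]
is a loop. Its trajectory $W_l$ equals $W$ on $[0,l]$, vanishes outside $[-1,l+1]$, and is bounded in $H^0$ uniformly in $l$. Since $Q(W,W)$ contains only the wave numbers $0$ and $\pm2j$, it is orthogonal to $\partial_xS(t)\varphi$. Hence $\mathfrak b(W_l,W_l)=O(1)$.

Given $N$, choose widely spaced large times $t_1,\dots,t_N$ at which $e^{i\tau t}$ and all the $e^{i\omega t}$ in \eqref{exp} are within $1/N$ of $1$. Take $l$ so large that the disjoint supports of the $V_F(\cdot-t_i)$ lie in $(0,l)$. For $|s|\le1$, the hypothesis applied to $W_l+s\sum_iV_F(\cdot-t_i)$ gives
\[
0\le O(1)+N\big(2s\,\mathfrak b(W,V_F)+s^2\mathfrak b(V_F,V_F)\big).
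\]
Letting $N\to\infty$, and then $s\to0$ from both sides, we get \eqref{cross}.

The real and imaginary parts of a complex loop are loops. So \eqref{cross} extends bilinearly to complex loops and to $W=e^{-i(\tau t+jx)}Z_-(j)$. The $k$th spatial Fourier coefficient $V_k$ of $V_F$ satisfies $i(\tau'-L(k))\hat V_k(\tau')=\hat F(\tau')$ for all $\tau'$. Thus \eqref{cross} becomes
\[
\sum_\omega Y_\omega^-(j)\cdot\hat F(\tau-\omega)=0.
\]
By Lemma \ref{int}, the vectors $\hat F(\tau-\omega)$ can be chosen freely, subject only to $\hat F(\tau)\in\CC Z_+(j)$. This proves the identities in \eqref{Y} with $\sigma=-$ at infinitely many points $\xi=j$.

Now replace each $Z_\pm(\xi)$ by its multiple $(h\xi^3,\omega_\pm(\xi)-\xi^3)$. The polynomial $\Delta$ has four simple complex roots, so it is not a square in $\CC(\xi)$. By \eqref{om}, each scalar identity in \eqref{Y} takes the form $R_1+\sigma R_2\sqrt\Delta=0$, with rational functions $R_1,R_2$ independent of $\sigma$. Its validity at infinitely many points gives $R_1^2=R_2^2\Delta$, hence $R_1=R_2=0$.
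\end{proof}

We examine \eqref{Y} at its poles and at infinity. Put $\ell=\lambda_\sigma-\lambda_{-\sigma}$. Decomposing in the basis $Z_\pm(\xi-n)$ and using \eqref{asy}, we find, as $\xi\to\infty$,
\begin{align}
G^\sigma_{\omega,n}(\xi)Z_\sigma(\xi)&=\frac1{3\lambda_\sigma}\Big(\frac1{\xi^2}+\frac n{\xi^3}\Big)Z^\sigma+O(\xi^{-4}),\label{i1}\\
G^\sigma_{\omega,n}(\xi)Z_{-\sigma}(\xi)&=\Big(\frac n{\ell\xi^3}-\frac{3\lambda_{-\sigma}n^2}{\ell^2\xi^4}\Big)Z^{-\sigma}+O(\xi^{-5}).\label{i2}
\end{align}
By \eqref{char}, $L(k_0)$ is singular for an integer $k_0\ge1$ exactly when
\begin{equation}\label{crit}
r=(1-ad)k_0^2.
\end{equation}
In that case $D$ is positive definite, both $\mu_\pm$ increase strictly with $|\xi|$, $\mu_+\ge0$, and $\mu_-(k_0)=0$.

\begin{lemma}
If $\omega\ne0$, then $\varphi_{\omega,n}=0$ for all $n$.
\end{lemma}

\begin{proof}
Since $\varphi$ is real, we may take $\omega>0$, and we drop this index. Suppose that $\mathcal N=\{n:\varphi_n\ne0\}$ is nonempty. By \eqref{vec} and \eqref{exp}, it has at least three elements, and the $\varphi_n$, $n\in\mathcal N$, are pairwise independent.

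\emph{Step 1: $\mathcal N$ has at most four elements.} Call $n\in\mathcal N$ \emph{linked} if $L(n-n')$ is singular for some other $n'\in\mathcal N$. Suppose that $n$ is not linked, and let $\omega=\omega_\sigma(n)$. As $\xi\to n$, the terms of $Y^\sigma$ with $n'\ne n$ stay bounded. By \eqref{Y}, so does the term with index $n$. Since $G_n^\sigma(\xi)^{-1}\to0$, we get
\begin{equation}\label{dbl}
Q(\varphi_n,\varphi_n)=0.
\end{equation}
If \eqref{dbl} held for two independent vectors, the symmetric form $Q(X,Y)\cdot Z$ would vanish identically. So at most one element of $\mathcal N$ is not linked.

In particular linked elements exist. Hence \eqref{crit} holds, and each linked element differs by $k_0$ from another element. The equation $\omega_-(\xi)=\omega$ has one solution in $(k_0,\infty)$, and any others lie in $(-k_0,0)$. No two of them differ by $k_0$. The equation $\omega_+(\xi)=\omega$ has a single solution $n_+$. So all linked elements lie in $\{n_+,n_+\pm k_0\}$.

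\emph{Step 2: the vector $X=\sum n\varphi_n$ is nonzero.} Write $\varphi_n=z_n(hn^3,\omega-n^3)$. If $X=0$, the weights $z_n$ annihilate $1,n,n^3,n^4$, and then also $n^6$ by \eqref{char}. For each $n_1\in\mathcal N$, the nonzero weights $z_n(n^3-n_1^3)$ on $\mathcal N\setminus\{n_1\}$ then annihilate $1,n,n^3$. This is impossible on two points. On three points it forces their sum to vanish, since the determinant is that sum times a Vandermonde determinant. But four distinct numbers cannot have all their triple sums equal to zero.

\emph{Step 3: conclusion.} Multiply $Y^\sigma=0$ by $Z_\sigma(\xi)$ and by $Z_{-\sigma}(\xi)$. By \eqref{i1} and \eqref{i2}, the terms of order $\xi^{-3}$ give $Q(Z^\sigma,X)=0$ for both signs. So $Q(\cdot,X)=0$, and the same holds for the real and imaginary parts of $X$. Hence $Q(U,V)=(e\cdot U)(e\cdot V)e$ for some real $e\ne0$ with $e\cdot X=0$. The numbers $y_n=e\cdot\varphi_n$ satisfy $\sum y_n=\sum ny_n=0$.

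The function $e\cdot Z_\sigma(\xi)$ is not identically zero, because $Z_\sigma(0)$ and $Z^\sigma$ are independent. By analyticity it is nonzero for large $\xi$, and there \eqref{Y} gives $\sum y_nG_n^\sigma(\xi)e=0$. Choose $\sigma$ with $e\cdot Z^{-\sigma}\ne0$ and multiply by $Z_{-\sigma}(\xi)$. By \eqref{i2}, $\sum n^2y_n=0$. By \eqref{dbl}, $y_n$ can be nonzero only for the linked elements, of which there are at most three. Hence all $y_n$ vanish. This is absurd, since the $\varphi_n$ span $\CC^2$.
\end{proof}

\begin{lemma}
We have $\varphi_{0,n}=0$ for all $n$.
\end{lemma}

\begin{proof}
Suppose not. By \eqref{exp}, condition \eqref{crit} holds, and $\varphi_{0,k_0}=zZ_*$, $\varphi_{0,-k_0}=\bar zZ_*$, where $z\ne0$ and $Z_*=Z_-(k_0)$. Let $A$ be the symmetric matrix $Q(Z_*,\cdot)$. Then \eqref{Y} reads
\begin{equation}\label{zero}
Z_+(\xi)\cdot\big(zG^-_{0,k_0}(\xi)+\bar zG^-_{0,-k_0}(\xi)\big)AZ_-(\xi)=0.
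\end{equation}
We show that $A=0$ by examining three values of $\xi$.

First let $\xi\to\infty$. Since $z-\bar z$ and $z+\bar z$ are not both zero, \eqref{i2} gives $Z^+\cdot AZ^-=0$. So $A$ is a linear combination of $I$ and $D$.

For $\xi\ge k_0$ we have $\omega_-(\xi)<\omega_\pm(\xi+k_0)$, so $G^-_{0,-k_0}$ has no pole there. Put
\[
\chi=\omega_-'(k_0)=2k_0^2\,Z_*\cdot DZ_*>0.
\]
As $\xi\to k_0$, we have $(\xi-k_0)G^-_{0,k_0}(\xi)\to k_0(\chi+R)^{-1}$. By \eqref{zero}, there is $y\in\RR$ with $AZ_*=y(\chi+R)Z_*=y(\chi+k_0^2D)Z_*$. Both coordinates of $Z_*$ are nonzero, so $Z_*$ and $k_0^2DZ_*=RZ_*$ are independent. Hence
\[
A=y(\chi+k_0^2D).
\]

Finally, $\omega_+(s)-\omega_-(s+k_0)$ is negative for small $s>0$ and positive for large $s$. Let $s>0$ be a zero, and put $t=s+k_0$, $X=Z_+(s)$, $X'=Z_-(t)$. At $\xi=t$, the matrix $G^-_{0,k_0}$ has a pole in the direction $X$. Since $Z_+(t)\cdot X>0$, \eqref{zero} gives $X\cdot AX'=0$. On the other hand, the eigenvector equations for $X,X'$ and the relation $s\mu_+(s)=t\mu_-(t)$ give
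\[
X\cdot DX'=-\frac{\mu_-(t)}{s(s+t)}\,X\cdot X'.
\]
Here $X\cdot X'\ne0$. Otherwise $D$ and $R$ would both be diagonal in the basis $X,X'$, whereas they do not commute. So either $y=0$ or $k_0^2\mu_-(t)=\chi s(s+t)$. The second alternative contradicts Rayleigh's principle, which gives
\[
k_0^2\mu_-(t)\le k_0^2\,Z_*\cdot(t^2D-R)Z_*=\tfrac12\chi s(s+2k_0)<\chi s(s+t).
\]

Thus $A=0$, which means that $P$ is invariant under translation along $Z_*$. The vector $Z_*$ spans the line $u+av=0$, so $6P=(u+av)^3$. Together with \eqref{crit}, this is the excluded condition \eqref{exc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(i) and (iii)]
Suppose that \eqref{exc} fails. By part (ii) we may assume that $M\neq\{0\}$. By Proposition \ref{cone} and compactness, there are loops $F^1,\dots,F^N$ such that $\min_i(\mathfrak q(F^i),\varphi)_{H^0}<0$ for every unit vector $\varphi\in M$. This property survives small changes of the vectors $\mathfrak q(F^i)$. We have $\mathfrak q(F(\cdot-t))=S(-t)\mathfrak q(F)$, and $S(t)|_M$ comes arbitrarily close to the identity at arbitrarily large times. After translation, we may thus assume that the loops are supported in disjoint subintervals of some interval $(0,T_0)$.

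The convex cone generated by the $\mathfrak q(F^i)$ lies in no half-space, so it is $M$. Let $T>T_0$. Express the vectors of a basis of $M$, and their opposites, as nonnegative combinations of the $S(T)\mathfrak q(F^i)$. Taking positive and negative parts of coordinates, we get continuous functions $s_i\ge0$ on $M$ with $\zeta=\sum s_i(\zeta)S(T)\mathfrak q(F^i)$. Then $F_\zeta=\sum\sqrt{s_i(\zeta)}\,F^i$ satisfies (H1). Corollary \ref{two} gives (H2), and (i) follows from Proposition \ref{fix}.

Now suppose that \eqref{exc} holds. Multiply the first equation of \eqref{gg} by $d$ and subtract the second. The quadratic terms cancel, and we obtain
\[
(du-cv)_t-(1-ad)(v_{xxx}+k_0^2v_x)=(df-g)\delta_{x_0}.
\]
So $\int_\TT(du-cv)\sin k_0(x-x_0)\,dx$ is conserved, whatever the controls. This proves (iii).
\end{proof}

\section{Use of one control}\label{s6}

With one control, the two members of a pair can no longer be distinguished by their eigenvectors, and their frequencies may be extremely close. We distinguish them by their phases \eqref{phase}.

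Let $\VV=\RR b$ and $T>0$. By Lemma \ref{int}, there is a nonzero real $y\in C_c^\infty(0,T)$ whose Fourier transform vanishes at every frequency. The loop $F_0=yb$ satisfies (H1), and $\psi(t)=\int_0^ty$ is not constant. We consider means such that
\begin{equation}\label{near}
\norm{m-\eps\psi b}_{H^1}\le\eta_0\eps.
\end{equation}
For a high pair $p=(k,+)$, $p'=(k',-)$, set
\[
\rho_p=|\omega_p-\omega_{p'}|+\eps|k|,\qquad\Psi_p=\phi_p-\phi_{p'}.
\]

\begin{lemma}\label{sep}
Assume \eqref{N}. If $\PP_0$ is large and $\eta_0$ is small, then \eqref{near} implies
\[
\norm{\Psi_p}_{C^1}\lesssim\rho_p,\qquad\inf_{z\in\CC}\norm{e^{i\Psi_p}-z}_{L^2(0,T)}\gtrsim\min(1,\rho_p),
\]
uniformly in $\eps$, $m$, $\PP_0$ and the pair.
\end{lemma}

\begin{proof}
Along the pairs, $k^{-1}(kw_p-k'w_{p'})\cdot b$ tends to $\kappa=2(\alpha_+-\vartheta\alpha_-)$, which is nonzero by \eqref{N}. Thus
\[
\Psi_p'=\omega_p-\omega_{p'}-\eps k(\kappa\psi+\psi_p),
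\]
where $\norm{\psi_p}_{H^1}$ is as small as we wish if $\PP_0$ is large and $\eta_0$ is small. Since $1$ and $\psi$ are linearly independent,
\[
\norm{\Psi_p'}_{L^\infty}\asymp\rho_p\asymp\norm{\Psi_p'}_{H^1}.
\]
The first bound follows because $\Psi_p(0)=0$. The functions $\Psi_p'/\rho_p$ are uniformly H\"older continuous, so $|\Psi_p'|\asymp\rho_p$ on an interval $I$ whose length is bounded below. Then $\Psi_p(I)$ is an interval of length $\asymp\rho_p$, and
\[
\int_I|e^{i\Psi_p}-z|^2dt\gtrsim\frac1{\rho_p}\int_{\Psi_p(I)}|e^{is}-z|^2ds\gtrsim\min(\rho_p^2,1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We verify (H2). Let $\varrho(\eps)=\min(1,\inf\rho_p)$, the infimum being taken over the high pairs. Given $N$, we have $\rho_p/\eps\ge N$ when $|k|\ge N$. For the finitely many other pairs, $\omega_p\ne\omega_{p'}$ by \eqref{S}. Therefore
\begin{equation}\label{gain}
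\eps/\varrho(\eps)\to0\quad\text{as }\eps\to0.
\end{equation}
For high $p$ put $e_p=e^{i\phi_p}b$, with one exception. If $p=(k,+)$ is paired with $p'$ and $\rho_p\le1$, put
\[
e_p=\rho_p^{-1}\big(e^{i\phi_p}-e^{i\phi_{p'}}\big)b.
\]
By Lemma \ref{sep}, the functions $e^{-i\phi_p}e_p$ are bounded in $C^1$, and in each pair the $L^2$ distance from $e_p$ to $\CC e_{p'}$ is bounded below. So condition (a) of Lemma \ref{mom} holds, with $K$ independent of $\eps$ and of large $\PP_0$. Fix $\PP_0$ accordingly. For $F$ as in condition (b), Lemma \ref{ing}(iv) gives
\[
|(F,e_p)|\lesssim\frac\eps{\varrho(\eps)}\,k^{-2}\norm F_{C^1}.
\]
By \eqref{gain}, condition (b) holds for small $\eps$.

For high $p$, the equation $(\Lambda_mG)_p=Y_p$ means that $J_p(G\cdot b)=e^{-i\phi_p(T)}Y_p/(Z_p\cdot b)$. Here $|Z_p\cdot b|\gtrsim1$, and $|k|\asymp|k'|$ in each pair. These equations thus amount to prescribing the sequence of the $(G,e_p)$, with $\norm\cdot_1$ norm $O(\norm Y_1/\varrho(\eps))$. Applying Lemma \ref{mom} and taking real parts, we obtain (H2) with $K(\eps)=C/\varrho(\eps)$, which is $o(1/\eps)$ by \eqref{gain}. Proposition \ref{fix} now gives the controllability.

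We turn to the size of the exceptional sets; for \eqref{S}, compare \cite[Lemmas 3.9 and 6.1]{CKP}. Each $\omega_p$ is analytic in $r>0$. As $r\to\infty$, we have $\omega_+(k)\to k^3$ and $\omega_-(k)=-rk/c+O(1)$. So for $p\ne p'$, the function $\omega_p-\omega_{p'}$ has at most countably many zeros, unless $k=k'=0$.

The function $\lambda_-\alpha_+^3-\lambda_+\alpha_-^3$ is analytic in $(a,c,d)\in(0,\infty)^3$, so it suffices to show that it is not identically zero. As a function of $d$, the ratio $\lambda_-/\lambda_+=(1-ad)/(c\lambda_+^2)$ has a simple zero, so it is not the cube of a meromorphic function. Identical vanishing would therefore force $\alpha_+\equiv\alpha_-\equiv0$. But $\alpha_++\alpha_-$ is the trace of the form $b\cdot Q$. This trace equals $\frac12(1+a_1d/(ac))$ for $b=(1,0)$ and $(a_2+1/c)/(2\nu)$ for $b=(0,1)$, and neither vanishes identically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(ii)]
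Let $O_N$ be the open set of quadruples with $ad\ne1$ such that $|\omega_+(k)-\omega_-(k')|<e^{-k}$ for some integers $k\ge N$ and $k'\neq0$. On any ball of parameters avoiding $ad=1$, the function $\vartheta$ is not constant. Choose a nonzero rational $n_2/n_1$, $n_1>0$, strictly between two of its values. For large integers $l$,
\[
\omega_+(ln_1)-\omega_-(ln_2)=l^3\lambda_-(\vartheta^3n_1^3-n_2^3)+O(l)
\]
takes both signs on the ball, and hence vanishes somewhere in it. So $O_N$ is dense. Conditions \eqref{S} and \eqref{N} define a dense $G_\delta$ set. By Baire's theorem, its intersection with all the $O_N$ is a dense $G_\delta$ set.

Fix a quadruple in this intersection. A state $U$ reached from rest with $F=yb$, $y\in L^1(0,T)$, satisfies $U_p=(Z_p\cdot b)\int_0^Te^{i\omega_p(T-t)}y\,dt$. Hence, for indices $p=(k,+)$ and $p'=(k',-)$ with $k$ arbitrarily large,
\[
\Big|\frac{U_p}{Z_p\cdot b}-\frac{U_{p'}}{Z_{p'}\cdot b}\Big|\le T\norm y_{L^1}e^{-k}.
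\]
The real analytic state $\sum_{k\ne0}e^{-|k|/2}Z_+(k)e^{ikx}$ has mean zero and violates this inequality for large $k$.
\end{proof}

\end{document}
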